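# CHANGE POINT DETECTION VIA GIBBS SAMPLING: POLYNOMIAL MIXING UNLESS THE MODEL IS UNDERFITTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time series with abrupt regime changes are commonly described by a left-to-right Hidden Markov Model (HMM). The standard way to fit it is a Gibbs sampler that alternates between regime parameters and change point locations. The sampler is often regarded as costly, and variational algorithms have been proposed to replace it. In this work, we prove that it can mix super-polynomially slowly only when the model has too few change points. For every data sequence satisfying a prior mass condition, the mixing time with $k$ change points is polynomial in the sequence length and in the Bayes factor of $k+2$ against $k$ change points. For regular exponential families, we deduce polynomial mixing from every initialization whenever $k$ is at least the true number $K$. The exponent depends on neither $k$ nor $K$, and no minimum spacing or jump size is needed. With $k=K-1$, the mixing time can be exponential. Finally, we show that variational EM started from equal segments can fail for every $k$ on sequences with only two change points.

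## 1 INTRODUCTION

Dividing a sequence into homogeneous regimes is a basic problem of time series analysis, known as Change Point Detection (CPD). We study its offline Bayesian version, in which the goal is the posterior distribution of the change point locations.

Gibbs sampling for this posterior goes back to Carlin et al. (1992) and Stephens (1994). Chib (1998) wrote the model as a left-to-right HMM and updated all locations in one block. His formulation underlies much later work (Pesaran et al., 2006; Koop & Potter, 2007; Ko et al., 2015). When the marginal likelihoods of all segments are available, exact recursions are an alternative (Fearnhead, 2006). Statistical properties of the posterior and of variational approximations are studied by Lian (2010) and Zhang & Gao (2020).

Our starting point is the time-varying HMM (**TV-HMM**) of *Change Point Detection via Variational Time-Varying Hidden Markov Model*. That paper fits more change points than needed and lets regimes become empty. It replaces sampling by variational EM, with the aim of obtaining efficient inference that tolerates a wrong number of change points.

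However, its consistency argument needs an initial segment inside each true regime. For the Gibbs sampler, we know of no earlier polynomial mixing bound with multiple change points. The closest results concern other chains. Yang et al. (2016) treat variable selection. Kim & Ročková (2023) treat dyadic regression trees for step functions with sufficiently large Haar coefficients. Both rely on the posterior selecting a single model, which a change point posterior generally does not do.

Our contributions are the following.

1) We bound the mixing time by a polynomial in a Bayes factor, with no assumption on how the data were generated (**Theorem** 1). For this model, that proves a version of the "folk theorem" that computational trouble signals a modeling problem (Gelman et al., 2020).

2) We prove polynomial mixing for all $k\ge K$, uniformly in the number, spacing and size of the changes (**Theorem** 2 and **Corollary** 1).

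3) We show that both statements are sharp in the number of change points (**Theorem** 3), and that variational EM has no such guarantee (**Theorem** 4).

4) We extend the upper bounds to Chib's original sampler (**Theorem** 5).

We use the canonical path encoding of Jerrum & Sinclair (1989). The paths come from the parity solution of the mountain climbing problem (Goodman et al., 1989). Bhatnagar et al. (2008) and Dyer et al. (2017) used that problem to analyze chains on matchings.

## 2 THE LOCATION MODEL AND ITS GIBBS SAMPLER

### 2.1 A Model with Possibly Empty Regimes

Let $y_1,\dots,y_N$ be the data, and let $1\le k\le N-10$. Write $f_n(\theta)=f(y_n\mid\theta)>0$, and let $G$ be a prior on $\Theta$. For an integer interval $I=(a,b]$, define
$$L_I(\theta)=\prod_{n\in I}f_n(\theta),\qquad m(I)=\int L_I\,dG .$$
We assume $m(I)<\infty$, and note that $m(\emptyset)=1$. The locations lie in
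$$\Omega_k=\{\tau\in\mathbb Z^k:\ 0\le\tau_1\le\dots\le\tau_k\le N\}.$$
With $\tau_0=0$ and $\tau_{k+1}=N$, the regimes are $I_j=(\tau_j,\tau_{j+1}]$ for $j=0,\dots,k$.

The prior on $\Omega_k$ is uniform. It is a time-varying Markov chain with upper triangular transition matrices, so the model is a **TV-HMM**. The regime parameters $\boldsymbol\theta=(\theta_0,\dots,\theta_k)$ are independent draws from $G$. Set
$$L(\tau,\boldsymbol\theta)=\prod_jL_{I_j}(\theta_j),\qquad w(\tau)=\prod_jm(I_j),\qquad Z_k=\sum_{\tau\in\Omega_k}w(\tau).$$
The posterior of the locations is $\pi=w/Z_k$. The Bayes factor for two additional change points is
$$B_k=\frac{Z_{k+2}/|\Omega_{k+2}|}{Z_k/|\Omega_k|}.$$

### 2.2 Inference via Gibbs Sampling

---
**Algorithm 1** Gibbs sampler for the location model

**Input:** The data, the number $k$, and any initial $\tau\in\Omega_k$.

Repeat:

1. Draw each $\theta_j$ independently from $L_{I_j}\,dG/m(I_j)$. An empty regime draws from the prior.
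2. Draw $\tau$ with probability proportional to $L(\tau,\boldsymbol\theta)$, by a forward-backward pass of cost $\mathcal O(kN)$.

---

The successive values of $\tau$ form a Markov chain with stationary law $\pi$. Its mixing time $t_{\rm mix}$ is the number of iterations needed to come within total variation distance $1/4$ of $\pi$ from the worst initial state.

### 2.3 Theoretical Analysis

Our assumptions refer to a set $\Theta_0\subseteq\Theta$ and a number $\Gamma\ge N$. In standard models, $\Gamma$ is a fixed power of $N$.

**A1**: For all intervals $I$, including the empty one, and all $\theta,\theta'\in\Theta_0$:

- (a) $\int_{\Theta_0}L_I\,dG\ge m(I)/\Gamma$;
- (b) $G\{\eta:\ f_n(\eta)\ge e^{-1/N}f_n(\theta)\text{ for all }n\}\ge1/\Gamma$;
- (c) $f_n(\theta)\le\Gamma f_n(\theta')$ for all $n$.

**A2**: There are a sequence $\theta^*_1,\dots,\theta^*_N\in\Theta_0$ with $K$ changes and a function $d\ge0$ with the following property. If $\theta^*_n=\vartheta$ throughout an interval $I$, then for all $\theta\in\Theta_0$,
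$$\left|\log\frac{L_I(\vartheta)}{L_I(\theta)}-|I|\,d(\vartheta,\theta)\right|\le\frac15|I|\,d(\vartheta,\theta)+\log\Gamma .$$

**Theorem 1** (Slow Mixing Implies Underfitting). *There is an absolute constant $C$ such that, under A1,*
$$t_{\rm mix}\le\Gamma^CB_k^{10}.$$

**Theorem 2** (Polynomial Mixing). *There is an absolute constant $C$ such that, under A1 and A2, $t_{\rm mix}\le\Gamma^C$ for every $k\ge K$.*

**Corollary 1.** *Let $f$ be a minimal exponential family with open natural parameter space, and let $G$ have a positive continuous density. Let the $y_n\sim f(\cdot\mid\theta_n^*)$ be independent, where $\theta^*$ has $K$ changes and takes values in a compact set $\mathcal K$. With probability at least $1-1/N$,*
$$t_{\rm mix}\le N^C\qquad\text{for all }K\le k\le N-10 .$$
*The constant $C$ depends only on $f$, $G$ and $\mathcal K$.*

**Remark.** The corollary covers Poisson and Bernoulli sequences, and the multivariate Gaussian model with normal and Wishart priors used for **TV-HMM**. The number $K$ may be of order $N$, and the jumps may be undetectable. The state space can therefore be exponentially large, with a widely spread posterior. **Theorem** 1 needs no true model at all. In the Gaussian model of **Section** 3, A1 holds with $\Gamma=N^{\mathcal O(1)}$ for every sequence with $\max_n|y_n|=\mathcal O(\sqrt{\log N})$.

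## 3 ANALYSIS OF GAUSSIAN EXAMPLES

Throughout this section, $f(\cdot\mid\theta)=\mathcal N(\theta,1)$, $G=\mathcal N(0,1)$, $k$ is fixed and $\ell\to\infty$.

### 3.1 Sharpness of Theorems 1 and 2

**Theorem 3** (Lower Bounds).

- *(a) Let $N=(k+2)\ell$, and let $\theta^*$ take the values $0,1,\dots,k+1$ on consecutive blocks of length $\ell$. There is $c>0$ such that $t_{\rm mix}\ge e^{cN}$ with probability tending to one.*
- *(b) Let $k=2$ and $N=3\ell^2$. There are data in $\{-1,0,1\}^N$ for which $Z_3/Z_2\le N^{\mathcal O(1)}$ and $t_{\rm mix}\ge e^{c\sqrt N}$.*

By (a), the condition $k\ge K$ cannot be weakened to $k\ge K-1$. By (b), **Theorem** 1 is false if $B_k$ is replaced by the Bayes factor for one additional change point.

### 3.2 Comparison with Variational EM

Consider the full-data variational EM iteration of **TV-HMM**. The factors $Q(\theta_j)=\mathcal N(\mu_j,v_j)$ start as the posteriors given $k+1$ equal blocks. The updates are
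$$Q(\tau)\propto p(\tau)\exp\Big(-\frac12\sum_j\sum_{n\in I_j}\big[(y_n-\mu_j)^2+v_j\big]\Big),$$
$$v_j=\Big(1+\sum_nr_{nj}\Big)^{-1},\qquad\mu_j=v_j\sum_nr_{nj}y_n,\qquad r_{nj}=Q(n\in I_j).$$
The prior $p$ starts uniform. It is either kept fixed or updated by the exact M-step $p\leftarrow Q$.

**Theorem 4** (Separation). *For every $k\ge2$ and $N=2(k+1)\ell$, there is a signal with two change points for which the following holds with probability tending to one. Every iterate $Q(\tau)$ has total variation distance $1-o(1)$ from $\pi$, uniformly over iterations, while **Algorithm** 1 has $t_{\rm mix}\le N^C$.*

## 4 EXTENSION TO CHIB'S HIDDEN MARKOV MODEL

Chib (1998) forbids empty regimes. Each regime $j<k$ has length $\ell\ge1$ with probability $\rho_j^{\ell-1}(1-\rho_j)$, where the $\rho_j$ are independent $\mathrm{Beta}(\alpha,\beta)$ variables. The joint prior is conditioned on $\tau_k\le N-1$. His sampler alternates between $(\boldsymbol\theta,\boldsymbol\rho)$ and $\tau$.

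**Theorem 5.** *Theorems 1 and 2 and Corollary 1 hold for this sampler, with $B_k$ the Bayes factor of this model and with $C$ also depending on $\alpha$ and $\beta$.*

## 5 CONCLUSION

The Gibbs sampler for the change point HMM mixes in polynomial time unless the data overwhelmingly favor two more change points. In particular, any upper bound on the true number suffices, from any initialization. Variational EM from equal segments does not share this property. Our bounds assume exact conditional draws of the regime parameters, and their exponents are large. Finding the optimal exponents remains open.

## A PRELIMINARY

We write $X\lesssim Y$ if $X\le\Gamma^CY$ for an absolute constant $C$. Since $k\le N\le\Gamma$, every fixed polynomial in $k$ and $N$ is $\lesssim1$.

We identify location vectors with multisets. The weight $w$ depends only on the distinct points in $\{1,\dots,N-1\}$. Adding a point at $0$ shows that $Z_j\le Z_{j+1}$. We write $z\sim z'$ if $z'$ arises from $z$ by a *unit move*, which shifts one point by $\pm1$.

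**Lemma 1.** *Under A1, the following hold for multisets of any size.*

1. *$m(I)/\Gamma\le\sup_{\Theta_0}L_I\le e\Gamma\,m(I)$.*
2. *If $z^+$ is $z$ with one point added, then $w(z)\lesssim w(z^+)$.*
3. *If $z\sim z'$, then $w(z')\ge\int\min\{L(z,\boldsymbol\theta),L(z',\boldsymbol\theta)\}\prod_jG(d\theta_j)\ge w(z)/\Gamma^3$.*

**Proof:** Part 1 follows from A1(a) and A1(b). Part 2 follows from part 1 and $\sup L_{I\cup J}\le\sup L_I\,\sup L_J$. A unit move transfers one observation between two consecutive regimes. Restricting their parameters to $\Theta_0$ costs at most $\Gamma^2$ by A1(a), and the transfer then costs at most $\Gamma$ by A1(c). This gives part 3. $\square$

The kernel of **Algorithm** 1 is $Pg=\mathbb E[\mathbb E[g(\tau)\mid\boldsymbol\theta]\mid\tau]$, with expectations under the joint posterior. It is reversible and positive semidefinite (Liu et al., 1994), so its relaxation time is
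$$t_{\rm rel}=\sup_g\frac{\mathrm{Var}_\pi g}{\mathbb E\,\mathrm{Var}(g\mid\boldsymbol\theta)}.\tag{1}$$
For an irreducible reversible chain (Levin & Peres, 2017, Section 12.2),
$$(t_{\rm rel}-1)\log2\le t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min\pi)\rceil .\tag{2}$$
Any two states are joined by at most $kN$ unit moves. By Lemma 1, $\min\pi\ge\Gamma^{-3kN}(N+1)^{-k}$. Hence $t_{\rm mix}\lesssim t_{\rm rel}$.

Let $q$ be a law on $\Omega_k$, and let $\bar g=\mathbb E_qg$. Each state has at most $2k$ neighbors, and $(g(z)-g(z'))^2\le2(g(z)-\bar g)^2+2(g(z')-\bar g)^2$. Summing over ordered pairs gives
$$\sum_{z\sim z'}\min\{q(z),q(z')\}(g(z)-g(z'))^2\le8k\,\mathrm{Var}_qg .$$
Take $q$ to be the law of $\tau$ given $\boldsymbol\theta$, integrate over $\boldsymbol\theta$, and apply Lemma 1(3). We obtain
$$\sum_{z\sim z'}\pi(z)(g(z)-g(z'))^2\lesssim\mathbb E\,\mathrm{Var}(g\mid\boldsymbol\theta).\tag{3}$$

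## B EXPONENTIAL FAMILY MODELS

We verify A1 and A2 with $\Gamma=N^C$ in the setting of **Corollary** 1, which then follows from **Theorem** 2. Constants in this section depend on $f$, $G$ and $\mathcal K$.

Write $f(y\mid\theta)=f_0(y)\exp(\theta\cdot\phi(y)-\psi(\theta))$ and $\phi_n=\phi(y_n)$. The map $\nabla\psi$ is a homeomorphism from $\Theta$ onto an open convex set (Brown, 1986, Chapter 3). Choose $\delta>0$ so that this set contains the closed $\delta$-neighborhood $\mathcal M$ of the convex hull of $\nabla\psi(\mathcal K)$. Let $\Theta_0\subset\Theta$ be compact and convex, with $(\nabla\psi)^{-1}(\mathcal M)$ in its interior.

The $\phi_n$ are uniformly sub-exponential, and $m(I)/\prod_{n\in I}f_n(\theta_n^*)$ has mean one. Apply the Bernstein and Markov inequalities and a union bound. With probability at least $1-1/N$, every interval $I$ satisfies
$$\Big|\sum_I(\phi_n-\mathbb E\phi_n)\Big|\le C\big(\sqrt{|I|\log N}+\log N\big),\qquad\sum_I|\phi_n|\le C(|I|+\log N),\qquad m(I)\le N^4\prod_If_n(\theta_n^*).\tag{4}$$

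**A1(b) and A1(c).** On a fixed neighborhood of $\Theta_0$, the function $\log f_n$ has Lipschitz constant $C(1+|\phi_n|)=\mathcal O(\log N)$. This gives (c). It also shows that the set in (b) contains a ball of radius $c/(N\log N)$, whose prior mass is at least $N^{-C}$.

**A1(a).** Suppose $|I|\ge C_1\log N$ with $C_1$ large. By (4), the average of $\phi_n$ over $I$ lies in $\mathcal M$. The maximizer $\hat\theta$ of $L_I$ therefore lies in $(\nabla\psi)^{-1}(\mathcal M)$. Integrating over the ball around $\hat\theta$ gives $\int_{\Theta_0}L_I\,dG\ge N^{-C}L_I(\hat\theta)\ge N^{-C}m(I)$.

If $|I|<C_1\log N$, then for every $\theta\in\Theta_0$,
$$L_I(\theta)\ge e^{-C\sum_I(1+|\phi_n|)}\prod_If_n(\theta_n^*)\ge N^{-C'}m(I).$$
Integrating over $\Theta_0$ gives (a).

**A2.** Let $d$ be the Kullback–Leibler divergence. On $\Theta_0$ it satisfies $d(\vartheta,\theta)\ge c|\vartheta-\theta|^2$. The left side of A2 equals $|(\vartheta-\theta)\cdot\sum_I(\phi_n-\mathbb E\phi_n)|$. By (4) and Young's inequality, this is at most $|I|d/5+C\log N$.

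**The Gaussian model of Section 3.** Suppose $|y_n|\le R=\mathcal O(\sqrt{\log N})$ for all $n$, and let $\Theta_0=[-R-1,R+1]$. Each interval posterior is normal with mean in $[-R,R]$ and variance at most one, which gives (a). The set in (b) contains a ball of radius $1/(N(2R+2))$, on which the prior density is at least $N^{-C}$. The ratio in (c) is at most $e^{(2R+1)^2/2}$.

Now let $y_n=\theta_n^*+\varepsilon_n$ with $|\theta_n^*|\le R$ and standard normal noise. With probability tending to one,
$$\Big|\sum_I\varepsilon_n\Big|\le3\sqrt{|I|\log N}\quad\text{for all }I.\tag{5}$$
On this event, Young's inequality gives A2 with $d=(\vartheta-\theta)^2/2$.

## C PROOF OF THEOREM 1

We join any two states by a path along which every state is assembled from a bounded number of pieces of the two. The difficulty is to keep the number of points equal to $k$.

### C.1 Hybrids

Fix $x,x'\in\Omega_k$. Color the points of $x$ red and those of $x'$ blue. Sort all $2k$ points into one list, breaking ties by a fixed rule. A *hybrid* of $(x,x')$ is a state $z\in\Omega_k$ obtained as follows.

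1. Insert at most three new entries, keeping the list sorted.
2. Mark at most six entries, including all the new ones. The marks divide the other entries into stretches.
3. Choose a color for each stretch. Let $z$ consist of the marked entries and, in each stretch, the entries of the chosen color.

**Lemma 2.** *For every $z\in\Omega_k$,*
$$\sum_{(x,x'):\ z\text{ is a hybrid of }(x,x')}w(x)w(x')\lesssim w(z)\,Z_{k+9}.$$

**Proof:** Let $\bar z$ consist of the marked entries and, in each stretch, the entries of the other color. Then $|z|+|\bar z|$ equals $2k$ plus the number of new entries plus the number of marks. Thus $k\le|\bar z|\le k+9$.

Let $E$ be the set of positions of the marks. Between consecutive marks, one of $z,\bar z$ has the red entries and the other has the blue entries. By Lemma 1(2),
$$w(z)w(\bar z)=w(x\cup E)\,w(x'\cup E)\gtrsim w(x)w(x').$$
Given $z$ and $\bar z$, the pair $(x,x')$ is determined by $E$, the colors of the stretches, and the multiplicities of $x$ and $x'$ on $E$. There are $\lesssim1$ choices for these. Summing over $\bar z$ proves the lemma. $\square$

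### C.2 Paths of Hybrids

**Lemma 3.** *Any $x,x'\in\Omega_k$ are joined by at most $12k^2N$ unit moves through hybrids of $(x,x')$.*

**Proof:** Let the *height* at a place in the list be the number of red entries so far minus the number of blue entries so far. Its zeros divide the list into positive and negative excursions. Each excursion contains equally many entries of the two colors.

**1. One positive excursion.** Suppose the current state has the blue entries before a positive excursion and the red entries from there on. We turn this excursion from red to blue.

Number its entries $1,\dots,r$, with positions $p_1\le\dots\le p_r$. Let $h(i)$ be the height after entry $i$. Then $h(0)=h(r)=0$ and $h\ge1$ in between. Entry $1$ is red and entry $r$ is blue. Put $h(-1)=-1$ and $p_{-1}=p_0=p_1$.

Let $-1\le i<j$ and $1\le j\le r-1$. For $s\in[p_i,p_{i+1}]$ and $t\in[p_j,p_{j+1}]$, define $z(i,j;s,t)$ to be unchanged outside the excursion, and inside it to consist of
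$$\text{red entries among }1,\dots,i;\quad s;\quad\text{blue entries among }i+1,\dots,j;\quad t;\quad\text{red entries among }j+1,\dots,r.$$
When $i=-1$, the point $s$ is omitted. This multiset has size
$$k+2+h(i)-h(j).\tag{6}$$
Apart from its size, it has the form of a hybrid. Its marks are $t$, the point $s$ if $i\ge0$, and entry $1$ if $i\ge1$.

Let $\delta_s$ denote a single point at $s$. At $s=p_{i+1}$ and $t=p_{j+1}$ respectively, the definition gives
$$\begin{aligned}z(i+1,j;s,t)-z(i,j;s,t)&=(h(i+1)-h(i))\,\delta_s,\\ z(i,j+1;s,t)-z(i,j;s,t)&=-(h(j+1)-h(j))\,\delta_t.\end{aligned}\tag{7}$$
We must travel from $z(-1,1;p_1,p_1)$ to $z(-1,r-1;p_1,p_r)$. If $r=2$, we simply slide $t$ from $p_1$ to $p_2$. Assume $r>2$.

**2. The parity argument.** Form a graph whose vertices are the pairs $(i,j)$ above with $h(j)-h(i)=2$. Two vertices are adjacent if both coordinates differ by one.

A step of both coordinates leads to another vertex exactly when it stays in range and both heights change in the same direction. The condition $i<j$ is preserved automatically, because $j-i\ge2$ before the step and the heights differ after it.

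If $i\ge0$, then $h(j)\ge2$, so all steps stay in range. Suppose $a$ of the two neighbors of $i$ are higher than $i$, and $b$ of the two neighbors of $j$ are higher than $j$. The degree is then $ab+(2-a)(2-b)$, which is even.

If $i=-1$, then $h(j)=1$ and $i$ can only step up. The degree is $2$ when $1<j<r-1$, and $1$ when $j\in\{1,r-1\}$.

Thus $(-1,1)$ and $(-1,r-1)$ are the only vertices of odd degree, so they lie in the same component. They are joined by a path with at most $(r-1)^2$ vertices.

**3. Following the path.** By (6), the multisets belonging to vertices have size $k$. To cross an edge from $(i,j)$ to $(i',j')$, first slide $s$ to $p_{\max(i,i')}$ and $t$ to $p_{\max(j,j')}$.

If both heights rise, put $z^-=z(i,j';s,t)$. By (7),
$$z(i,j;s,t)=z^-+\delta_t,\qquad z(i',j';s,t)=z^-+\delta_s .$$
We slide the additional point from $t$ to $s$. If both heights fall, we use $z^-=z(i',j;s,t)$ and slide the additional point from $s$ to $t$.

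The sliding point is a third new entry, so each state visited is a hybrid with at most four marks. Each edge costs at most $3N$ unit moves. Including a last slide of $t$ to $p_r$, the excursion costs at most $3r^2N$ moves.

**4. The whole list.** Group the excursions into maximal runs of equal sign, and process the runs from left to right. Earlier runs are blue and later runs are red.

In a positive run, process the excursions from left to right as above. In a negative run, carry out the same construction inside the run with the colors exchanged, and traverse it backwards. In this case also mark the last entry of the preceding run and the first entry of the following run, when they exist. These entries are blue and red respectively, so both belong to the current state.

Every state visited is then a hybrid with at most six marks. The total length is at most $3N(2k)^2$. $\square$

### C.3 From Nine Additional Points to Two

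The next argument adapts the moving knife rule of Dubins & Spanier (1961).

**Lemma 4.** $Z_{k+9}\,Z_k^9\lesssim Z_{k+2}^{10}$.

**Proof:** Fix $v\in\Omega_{k+9}$. For $x\in\Omega_k$ and $1\le i\le9$, let $l_i(x)$ be the least $l\in\{i,\dots,k+i\}$ with $v_l\le x_{l-i+1}$. It exists because $x_{k+1}=N$. By minimality, $l=l_i(x)$ satisfies
$$x_{l-i}\le v_l\le x_{l-i+1}.$$
Moreover $l_i(x)<l_{i+1}(x)$, because $l_{i+1}(x)-1$ satisfies the inequality defining $l_i(x)$.

Given nine states in $\Omega_k$, order them as $x^1,\dots,x^9$, taking $x^i$ to minimize $l_i$ among the states not yet chosen. The indices $l_i=l_i(x^i)$ then increase strictly. Cut $x^i$ at $v_{l_i}$ into a head of $l_i-i$ points and a tail of $k-l_i+i$ points. Form ten sorted vectors:

- $u^0$ consists of $v_1,\dots,v_{l_1}$ and the tail of $x^1$;
- for $1\le i\le8$, $u^i$ consists of the head of $x^i$, then $v_{l_i},\dots,v_{l_{i+1}}$, then the tail of $x^{i+1}$;
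- $u^9$ consists of the head of $x^9$ and $v_{l_9},\dots,v_{k+9}$.

The first and last have $k+1$ points, and the others have $k+2$. Together, their regimes are those of $v$ and of the nine cut states. By Lemma 1(2),
$$\prod_{i=0}^9w(u^i)\gtrsim w(v)\prod_{i=1}^9w(x^i).$$
The $u^i$, the indices $l_i$ and the ordering determine the input. Summing over inputs and using $Z_{k+1}\le Z_{k+2}$ proves the lemma. $\square$

We can now prove **Theorem** 1. Erase loops from the paths of Lemma 3, and apply the Cauchy–Schwarz inequality along each path. By Lemma 2,
$$\mathrm{Var}_\pi g=\frac12\sum_{x,x'}\frac{w(x)w(x')}{Z_k^2}(g(x)-g(x'))^2\lesssim\frac{Z_{k+9}}{Z_k}\sum_{z\sim z'}\pi(z)(g(z)-g(z'))^2 .$$
Combining this with (1), (3) and Lemma 4 gives
$$t_{\rm mix}\lesssim t_{\rm rel}\lesssim Z_{k+9}/Z_k\lesssim(Z_{k+2}/Z_k)^{10}.\tag{8}$$
Finally, $Z_{k+2}/Z_k\le(N+1)^2B_k$. $\square$

## D PROOF OF THEOREM 2

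By (8), it suffices to prove the following lemma.

**Lemma 5.** *Under A1 and A2, $Z_{j+1}\lesssim Z_j$ for all $j\ge K$.*

**Proof:** Call $x\in\Omega_{j+1}$ *stable* if relocating at most two points cannot multiply its weight by more than $\Gamma^6$. Each state can be reached by such relocations from at most $(N+1)^4\le\Gamma^5$ states. The unstable states therefore carry at most half of $Z_{j+1}$.

We show that for stable $x$, relocating at most two points produces a state of weight $\gtrsim w(x)$ with an empty regime. Deleting the redundant point then gives an element of $\Omega_j$. This map has $\lesssim1$ preimages, which proves the lemma. We may assume that $x$ has no empty regime.

**1. Losses.** Put $\lambda=\log\Gamma$. For each regime $I_i=(x_i,x_{i+1}]$, choose $\theta_i\in\Theta_0$ with $L_{I_i}(\theta_i)\ge\frac12\sup_{\Theta_0}L_{I_i}$. Define the loss of a segmentation with parameters by
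$$H=\sum_i\sum_{n\in I_i}\log\frac{f_n(\theta_n^*)}{f_n(\theta_i)}.$$
Consider a modification that moves two consecutive points and possibly replaces the parameter between them by another in $\Theta_0$. It affects at most three regimes. If it changes $H$ by $\Delta H$, then Lemma 1(1) shows that the new weight is $\gtrsim e^{-\Delta H}w(x)$. By stability, for an absolute constant $M$,
$$\Delta H\ge-M\lambda.\tag{9}$$

**2. A chain of regimes.** Let $e_i$ be the number of true change points in $(x_i,x_{i+1}]$. There are $j+2$ regimes, and $\sum_ie_i\le j$. Hence there are $a<b$ with $e_a=e_b=0$ and $e_i=1$ for $a<i<b$. Otherwise any two successive zeros would be separated by a value of at least two, giving $\sum_ie_i\ge j+1$.

For $a<i<b$, let $T_i$ be the true change point in $(x_i,x_{i+1}]$. Set $T_a=x_a$ and $T_b=x_{b+1}$. For $a<i\le b$, we have $T_{i-1}\le x_i\le T_i$, and $\theta^*$ has a constant value $\vartheta_i$ on $(T_{i-1},T_i]$. Define
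$$R_i=(x_i-T_{i-1})\,d(\vartheta_i,\theta_{i-1})+(T_i-x_i)\,d(\vartheta_i,\theta_i).$$

Say that $x_i$ *leans right* if $d(\vartheta_i,\theta_{i-1})\le d(\vartheta_i,\theta_i)$, and *leans left* otherwise. Its *target* is $T_i$ in the first case and $T_{i-1}$ in the second. By A2, moving $x_i$ to its target with parameters fixed increases $H$ by at most
$$\tfrac25R_i+2\lambda.\tag{10}$$
By convention, $x_a$ leans right, $x_{b+1}$ leans left, and $R_a=R_{b+1}=0$. These two points are already at their targets.

**3. Errors do not accumulate.** Suppose $a<i\le b$ and $x_{i-1}$ leans right. Move $x_{i-1}$ to $T_{i-1}$, move $x_i$ to $T_i$, and replace $\theta_{i-1}$ by $\vartheta_i$.

By (10), the loss on $(x_{i-1},T_{i-1}]$ rises by at most $\frac25R_{i-1}+2\lambda$. By A2, the loss on $(T_{i-1},T_i]$ was at least $\frac45R_i-2\lambda$, and it is now zero. Nothing else changes. So (9) gives
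$$R_i\le\tfrac12R_{i-1}+\tfrac54(M+4)\lambda .$$

Let $i>a$ be the first index for which $x_i$ leans left. By induction, $R_{i-1}$ and $R_i$ are at most $\frac52(M+4)\lambda$. The points $x_{i-1}$ and $x_i$ have the same target $T_{i-1}$. Moving both there creates an empty regime, and by (10) it increases $H$ by $\mathcal O(\lambda)$. The new weight is therefore $\gtrsim w(x)$. $\square$

## E PROOFS OF THEOREMS 3 AND 4

With $Y_I=\sum_Iy_n$, we have $\theta_j\mid\tau\sim\mathcal N\big(Y_{I_j}/(|I_j|+1),\,1/(|I_j|+1)\big)$ and
$$\log w(\tau)=c(y)+\frac12\sum_j\frac{Y_{I_j}^2}{|I_j|+1}+\mathcal O(\log N).\tag{11}$$
Let $\mathrm{RSS}(\tau)$ be the sum of squared deviations of $\theta^*$ from its averages over the regimes. If $\max_n|\theta^*_n|=\mathcal O(\sqrt{\log N})$, then on the event (5), uniformly in $\tau$,
$$\log w(\tau)=c'(y)-\tfrac12\mathrm{RSS}(\tau)+\mathcal O(\sqrt N\log N).\tag{12}$$

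Let $U$ be an event determined by $\tau$, and $V$ an event determined by $\boldsymbol\theta$. Then $\mathbb E\,\mathrm{Var}(\mathbf 1_U\mid\boldsymbol\theta)\le\mathbb E(\mathbf 1_U-\mathbf 1_V)^2$. By (1),
$$t_{\rm rel}\ge\frac{\pi(U)\,\pi(U^c)}{\mathbb P(\mathbf 1_U\ne\mathbf 1_V\mid y)}.\tag{13}$$

**Proof of Theorem 3(a):** We have $\mathrm{RSS}(\tau)=\ell F(\tau/N)$ for a fixed continuous function $F$ on the closed simplex.

Among $k+2$ true levels and $k+1$ fitted levels, two true levels share a nearest fitted level. Hence $F\ge1/2$. Equality forces these two levels to be adjacent and fitted by their midpoint, and all other levels to be fitted exactly. So the minimizers of $F$ are precisely the segmentations that merge one adjacent pair of blocks. At a minimizer, the first regime is either $(0,\ell]$ with mean $0$ or $(0,2\ell]$ with mean $1/2$. Both cases occur.

Take $U=\{\tau_1>3\ell/2\}$ and $V=\{\theta_0>1/4\}$. By (12), both $\pi(U)$ and $\pi(U^c)$ are at least $e^{-o(N)}$. Except with posterior probability $e^{-cN}$, the vector $\tau/N$ lies in a small fixed neighborhood of a minimizer. There $\theta_0$ has variance $\mathcal O(1/N)$, and its mean is within $1/8$ of $\frac12\mathbf 1_U$. The denominator of (13) is therefore exponentially small, and (2) finishes the proof. $\square$

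**Proof of Theorem 3(b):** Let $y_n=1$ on $(N/3,N/3+\ell]$, let $y_n=-1$ on $(2N/3-\ell,2N/3]$, and let $y_n=0$ elsewhere. Call a regime *short* if its length is at most $N/10$.

A regime that is not short contributes $\mathcal O(1)$ to the sum in (11). A short regime meeting a bump has two change points as its ends. It shares neither with a short regime meeting the other bump. With at most three change points, short regimes thus meet at most one bump, and they contribute at most $\ell$ to the sum. Isolating a bump contributes $\ell-\mathcal O(1)$. Hence $Z_2$ and $Z_3$ both equal $e^{c(y)+\ell/2}N^{\mathcal O(1)}$.

Let $k=2$, $U=\{Y_{I_1}>0\}$ and $V=\{\theta_1>0\}$. Both $\pi(U)$ and $\pi(U^c)$ are at least $N^{-\mathcal O(1)}$. Except with posterior probability $e^{-\ell/4}N^{\mathcal O(1)}$, we have $Y_{I_1}^2/(|I_1|+1)\ge\ell/2$. In that case $\theta_1$ has the sign of $Y_{I_1}$ with probability at least $1-e^{-\ell/4}$. Now apply (13) and (2). $\square$

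**Proof of Theorem 4:** Put $A=3\sqrt{\log N}$. Let $\theta^*$ equal $9A$ on $(0,\ell]$, equal $11A$ on $(\ell,2\ell]$, and equal $0$ afterwards. We work on the event (5), so that $|\varepsilon_n|\le A$.

Appendix B and **Theorem** 2 give $t_{\rm mix}\le N^C$. If $\tau_1=2\ell$, then $\mathrm{RSS}(\tau)\ge2\ell A^2$, whereas the minimum of RSS is zero. By (12), $\pi(\tau_1=2\ell)\to0$.

We show by induction that every iterate satisfies
$$7A\le\mu_0\le12A,\qquad|\mu_j|\le2A\quad(j\ge1).\tag{14}$$
This holds initially, and $0<v_j\le1$ always. Under (14), an observation $n\le2\ell$ is within $5A$ of $\mu_0$ and at least $6A$ from every other $\mu_j$. An observation $n>2\ell$ is at least $6A$ from $\mu_0$ and within $3A$ of every other $\mu_j$.

Given $\tau$ with $|\tau_1-2\ell|=q\ge1$, define $\tau'$ by $\tau'_1=2\ell$ and $\tau'_j=\max(\tau_j,2\ell)$ for $j\ge2$. This reassigns $q$ observations, and each reassignment increases the exponent in $Q$ by at least $5A^2$. Therefore
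$$Q(\tau)\le N^{-45q}\,Q(\tau').$$
This remains true when $p$ is the previous iterate, since then $p(\tau)\le p(\tau')$. Each $\tau'$ has at most $2k^q$ preimages for a given $q$. Hence $Q(\tau_1\ne2\ell)\le N^{-40}$.

For large $\ell$, the next update gives
$$12A\ge\mu_0\ge\frac{16\ell A-1}{2\ell+2}\ge7A,\qquad|\mu_j|\le A+12AN^{-39}\le2A .$$
So (14) persists, and $Q(\tau_1=2\ell)\ge1-N^{-40}$ at every iteration. $\square$

## F PROOF OF THEOREM 5

Constants may now depend on $\alpha$ and $\beta$. The states are the $k$-subsets of $\{1,\dots,N-1\}$.

**1. Weights.** Integrating out $\rho_j$ multiplies $m((a,b])$, for $a<b<N$, by
$$\kappa(b-a)=\mathbb E\big[\rho^{\,b-a-1}(1-\rho)\big]\in[cN^{-\beta-1},1].$$
Let $w^\circ$ be the product of these modified factors, defined for all multisets. Let $Z_j^\circ$ be its sum over $j$-subsets. Since $1\lesssim\kappa\le1$, the weight comparisons of Lemma 1 hold for $w^\circ$ up to powers of $\Gamma$.

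A unit move between subsets also multiplies the joint density by a ratio $\rho_{j'}/\rho_j$, where $\rho_k=1$. Given $\tau$, each $\rho_{j'}$ with $j'<k$ is stochastically at least $\mathrm{Beta}(\alpha,\beta+1)$. It therefore exceeds $1/2$ with probability bounded below. Restricting to this event gives the overlap bound of Lemma 1(3), with $(\boldsymbol\theta,\boldsymbol\rho)$ in place of $\boldsymbol\theta$. Hence (1)–(3) remain valid.

**2. Sums.** Let $S(z)$ be the set of distinct points of $z$ in $\{1,\dots,N-1\}$. Call $z$ *nearly strict* if $|z|-|S(z)|$ is at most a fixed constant. A *completion* of $z$ is a subset of size $|z|$ containing $S(z)$.

A completion of a nearly strict $z$ has weight $\gtrsim w^\circ(z)$. Each subset is a completion of $\lesssim1$ such multisets. So for $j\le N-1$, the nearly strict multisets of size $j$ have total weight $\lesssim Z^\circ_j$. Adding one point likewise gives $Z^\circ_{j-1}\lesssim Z^\circ_j$.

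When the inputs are subsets, all multisets constructed in Lemmas 2–5 are nearly strict. Thus Lemmas 2, 4 and 5 hold with $w^\circ$ and $Z^\circ$. In Lemma 5, the threshold $\Gamma^6$ is replaced by a sufficiently large power of $\Gamma$.

**3. Paths.** We replace each hybrid on the path of Lemma 3 by its completions. Let $z\sim z'$ be consecutive on the path. If one of $S(z),S(z')$ contains the other, they have a common completion. Otherwise $S(z')$ arises from $S(z)$ by moving a point to an adjacent site. A completion of $z$ that avoids this site is then one unit move from a completion of $z'$.

It remains to join two completions of the same $z$. Relocate the boundedly many added points one at a time. Let $W\supseteq S(z)$ be the set of stationary points, and let $u$ be the moving point. Let $v$ be the next site outside $W$ in the direction of travel, say $v>u$. The sets
$$(W\cup\{u,v\})\setminus\{n\},\qquad n=v,v-1,\dots,u,$$
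lead from $W\cup\{u\}$ to $W\cup\{v\}$ by unit moves. Each of them either contains $W$, or arises from $W\cup\{u,v\}$ by moving $n$ onto $n+1$. By Lemma 1, each has weight $\gtrsim w^\circ(z)$.

The new paths have polynomial length. Each subset on them differs from some $S(z)$ in boundedly many sites, so it is associated with $\lesssim1$ hybrids $z$. The proof of (8) therefore applies to $w^\circ$, and Lemma 5 gives **Theorem** 2 and **Corollary** 1 as before.

Finally, the prior's normalizing constant $\mathbb P(\tau_j\le N-1)$ decreases in $j$. Hence $Z^\circ_{k+2}/Z^\circ_k\le B_k$, which gives **Theorem** 1. $\square$
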